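# Full-Step Policy Iteration for Domain Randomized Linear Quadratic Systems: A Sharp Heterogeneity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for domain-randomized LQR is run with damped updates, although a single system needs no damping. We determine when the damping can be removed, for unit noise covariance and state weight $Q\succeq I$. Let $\epsilon$ be the heterogeneity of the sampled systems and let $\gamma$ bound the initial average cost. If $\epsilon\le c\gamma^{-5/4}$ for a universal constant $c$, full steps preserve joint stability, decrease the cost, and converge linearly to the global minimizer. The exponent is sharp: for large $\gamma$ and $\epsilon=3\gamma^{-5/4}$, one full step can destabilize every sampled system. A warm start improves the exponent to $1$. From the LQR gain of the mean system, with cost $\bar J$, full steps converge whenever $\epsilon\bar J\sqrt{\log(2\bar J)}\le c$, and each step multiplies the optimality gap by $O(\epsilon^2\bar J^2)$. All constants are independent of the dimensions and the number of samples.

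## I. Introduction

Domain Randomization (DR) trains one controller on many sampled models so that it transfers to an uncertain plant [2]. For the linear quadratic regulator (LQR), this means minimizing an average of LQR costs over a shared feedback gain. Pasdar and Adib Yaghmaie [1] extended Policy Iteration (PI) to this problem. Their improvement step is damped by a step size $\alpha$, and they obtain an admissible $\alpha$ from compactness and smoothness. Their experiments use $\alpha=0.1$.

For one system, Hewer's theorem shows that the full step $\alpha=1$ works from every stabilizing gain [3]. Having no step size to tune is a main attraction of PI. It is therefore natural to ask how different the sampled systems may be before the full step becomes unsafe.

The update in [1] freezes the Lyapunov solutions and solves a linear equation for the gain. This is the principle of the Anderson–Moore method for parametric LQ problems, whose descent versions use a line search [5]; see also [6] for multiple models. Modares [7] safeguards a step of the same form by a Fisher-information trust region, and proves stationarity and linear convergence to an error floor. Analyses of inexact PI for one system [11], [12] also end at an error floor. Exact global convergence for DR is known for gradient methods with small steps, under heterogeneity of order $J^{-11/2}$ [8] or $J^{-6}$ [9], where $J$ is the optimal LQR cost, or under a bound defined by compactness [10]. None of these results gives a threshold for full steps.

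In this paper, we answer the question for the iteration of [1], with unit noise covariance and $Q\succeq I$.

1. If the heterogeneity satisfies $\epsilon\le c\gamma^{-5/4}$, every step size in $(0,1]$ gives monotone linear convergence to the global minimizer from every gain of cost at most $\gamma$ (Theorem 1). Smoothness and gradient dominance are not assumed.
2. From the LQR gain of the mean system, full steps converge for $\epsilon\le c/(\bar J\sqrt{\log(2\bar J)})$, at a rate quadratic in $\epsilon$ (Theorem 2). This is optimal up to the logarithm and the constant.
3. The exponent $5/4$ is sharp, already for two stable systems with two states and one input (Theorem 3).
4. The initial cost in the first result cannot be replaced by the optimal cost. Arbitrarily close systems with optimal cost at most $4$ can admit a jointly stabilizing gain from which the step destabilizes all of them (Theorem 4).

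The exponent $5/4$ is not the exponent of robust stability. A gain of cost $\gamma$ tolerates model errors of order $1/\gamma$. Between the two scales, the sampled systems have nearly the same closed-loop response, and yet their combined improvement step can stabilize none of them.

Section II fixes the setting, and Section III expresses the improvement step through closed-loop transfer functions. Section IV proves the convergence results, Section V gives the lower bounds, and Section VI concludes.

## II. Preliminaries

**Notations:** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\rho$ for the spectral radius, and $\mathbb E$ for the average over $j\in\{1,\dots,M\}$. For matrix functions on the unit circle, $\int$ denotes the normalized integral, and
$$\langle X,Y\rangle=\operatorname{Re}\int\operatorname{Tr}(X^*Y),\qquad \|X\|_p^p=\int\|X\|_F^p\ \ (p=1,2),\qquad \|X\|_\infty=\sup_{|z|=1}\|X(z)\|.$$
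The letters $c$ and $C$ denote small and large universal positive constants, which may change between occurrences. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$.

### A. Linear Quadratic Regulator

Consider $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^n$, $u_t=Kx_t\in\mathbb R^m$, and white noise of covariance $I$. For a stabilizing $K$, put $F=A+BK$, $Q_K=Q+K^\top RK$, and
$$P=Q_K+F^\top PF,\quad \Sigma=I+F\Sigma F^\top,\quad R_K=R+B^\top PB,\quad E=R_KK+B^\top PA .$$
The cost is $J(K)=\operatorname{Tr}P$. Primes refer to a second gain $K'=K+\Gamma$. Direct expansion gives
$$Q_{K'}+F'^\top PF'-P=\Gamma^\top E+E^\top\Gamma+\Gamma^\top R_K\Gamma. \tag{1}$$
If $K'$ is stabilizing, pairing (1) with $\Sigma'$ gives the cost-difference formula [4]
$$J(K')-J(K)=\operatorname{Tr}\big[(2\Gamma^\top E+\Gamma^\top R_K\Gamma)\Sigma'\big]. \tag{2}$$
In particular, $\nabla J=2E\Sigma$. For $Q,R\succ0$, the sublevel sets of $J$ are compact [13].

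### B. Policy Iteration under Domain Randomization

Given systems $(A_j,B_j)$, $j=1,\dots,M$, write $F_j,P_j,\Sigma_j,R_j,E_j,J_j$ for the quantities above. The objective is $J_{SA}=\mathbb EJ_j$ on the set $\mathcal K_{js}$ of gains that stabilize all $M$ systems, and $J_{SA}=\infty$ elsewhere. Its minimum is $J_\star$. The iteration of [1] is
$$K_{i+1}=K_i+\alpha\Delta(K_i),\qquad\text{where }\Delta=\Delta(K)\text{ solves }\ \mathbb E\big[(E_j+R_j\Delta)\Sigma_j\big]=0. \tag{3}$$
The solution is unique, and it vanishes exactly at the stationary points of $J_{SA}$. We write $e_i=J_{SA}(K_i)-J_\star$.

From now on, symbols without the subscript $j$ refer to the *mean system* $(A,B)=\mathbb E(A_j,B_j)$.

**Assumption 1 (Weights and heterogeneity).** We have $Q\succeq I$ and $R\succ0$. For some $\epsilon>0$, the matrices
$$D_j=\big[(A_j-A)Q^{-1/2}\quad (B_j-B)R^{-1/2}\big]$$
satisfy $\|D_j\|\le\epsilon$ for all $j$.

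Any $Q\succ0$ can be brought to this form by scaling the cost. If $R\succeq I$, one may take any $\epsilon\ge\max_j\|[A_j-A\ \ B_j-B]\|$.

Throughout Sections III and IV, Assumption 1 holds, $\gamma\ge1$ is a cost level, and
$$\delta:=\epsilon\gamma\le c,\qquad \xi:=\delta^2\sqrt\gamma=\epsilon^2\gamma^{5/2}.$$
We work in the open set $\mathcal S=\{K:\rho(F)<1,\ J(K)<2\gamma\}$.

## III. Closed-Loop Form of the Improvement Step

In this section, we compare (3) with Hewer's step for the mean system. The comparison is made pointwise in frequency, which avoids losing powers of $\gamma$.

### A. Transfer Functions

For a gain $K$ that stabilizes the mean system, define
$$G=(I-zF)^{-1},\quad H=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix},\quad T=HG,\quad N=\begin{bmatrix}0\\R^{1/2}\end{bmatrix}+zTB .$$
Then $J=\|T\|_2^2$ and $\Sigma=\int GG^*$. Since $Q\succeq I$, we have $G^*G\preceq T^*T$ and $(GB)^*GB\preceq N^*N$ on the circle. Since $\Sigma\succeq I$, we have $\|Y\|_F\le\|YG\|_2$ for constant $Y$. We use these facts without comment.

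The following identities are of classical type. The second identity in (5) is a return-difference identity [14], and the first bound in (6) is a form of the Hankel singular value bound [15].

**Lemma 1 (Closed-Loop Identities).** *If $K$ and $K'=K+\Gamma$ are stabilizing, then on the unit circle*
$$G'-G=zGB\Gamma G'=zG'B\Gamma G,\qquad T'-T=N\Gamma G',\qquad N=N'(I-z\Gamma GB), \tag{4}$$
$$N^*T=EG+\bar zB^\top G^*P,\qquad N^*N=R_K+zEGB+(zEGB)^*, \tag{5}$$
$$\|T\|_\infty\le2J(K),\qquad\|\Sigma^{-1}G\|_\infty\le2. \tag{6}$$

**Proof.** The first part of (4) is the resolvent identity, and the second follows by multiplying it by $H$. Hence $N'=N(I+z\Gamma G'B)$, and the last factor is the inverse of $I-z\Gamma GB$.

Since $zFG=G-I$, the Lyapunov equations give
$$T^*T=PG+G^*P-P,\qquad GG^*=G\Sigma+\Sigma G^*-\Sigma. \tag{7}$$
Substituting into $N^*T=RKG+\bar zB^\top T^*T$ proves the first part of (5). The second follows from $N^*N=R+\bar zB^\top G^*K^\top R+zN^*TB$ and $G^*=I+\bar zG^*F^\top$.

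Next, $T=\sum_{k\ge0}z^{2k}HF^k(F^k+zF^{k+1})$. By Cauchy–Schwarz, $\|T\|_\infty\le2\sqrt{J\operatorname{Tr}\Sigma}\le2J$. Finally, $X=\Sigma^{-1}G$ satisfies $XX^*=X+X^*-\Sigma^{-1}$ by (7), so $\|X\|^2\le2\|X\|$. ∎

An invertible change of input coordinates preserves the iteration (3), the costs, and $\|D_j\|$. **When analyzing a step from $K$, we choose these coordinates so that $R_K=I$.** In them, we define
$$\nu=\nu(K)=\|N\|_\infty,\qquad\omega=\omega(K)=\|EGB\|_\infty .$$
By (5), $\int N^*N=I$, so $\nu\ge1$. Also, $EG$ is the part of $N^*T$ with nonnegative powers of $z$, its constant term is $E$, and $\nu^2\le1+2\|E\|\nu$. Therefore
$$\|EG\|_2\le\nu\|T\|_2,\quad\|E\|_F\le\|T\|_2,\quad\nu\le1+2\|E\|,\quad\|N^*N-I\|_\infty\le2\omega. \tag{8}$$

### B. Expansion around the Mean System

We describe the sampled systems by the closed-loop perturbation formula of system level synthesis [16]. Averaging removes its first-order term.

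**Lemma 2 (Averaged Cost).** *If $J_{SA}(K)\le\gamma$, then $K\in\mathcal S$ and $J(K)\le\frac32J_{SA}(K)$. Moreover, $\mathcal S\subset\mathcal K_{js}$. For each $K\in\mathcal S$ there is a function $Z$ with $\|Z\|_1\lesssim\delta^2$ and $\|Z\|_2\lesssim\xi$ such that, for all $K'\in\mathcal S$,*
$$J_{SA}(K')-J_{SA}(K)=J(K')-J(K)+2\langle Z,T'-T\rangle+O\big(\delta^2\|T'-T\|_2^2\big). \tag{9}$$

**Proof.** We have $F_j=F+D_jH$, so $I-zF_j=(I-zD_jT)(I-zF)$. For $K\in\mathcal S$, (6) gives $\epsilon\|T\|_\infty\le4\delta\le\frac12$. By the maximum principle, $I-zF_j$ is invertible on the closed unit disk, so $F_j$ is stable. With $U_j=(I-zD_jT)^{-1}$ and $S_j=(I-zTD_j)^{-1}$, we obtain
$$G_j=GU_j,\qquad T_j=S_jT,\qquad N_j=S_jN. \tag{10}$$
If $J_{SA}(K)\le\gamma$, choose $j$ with $J_j(K)\le J_{SA}(K)$ and exchange the roles of system $j$ and the mean system. This shows that $F$ is stable and $J(K)\le J_{SA}(K)/(1-2\delta)^2$.

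On the convex set of complex matrices with $\|X\|\le4\gamma$, define
$$\phi_z(X)=\mathbb E\|(I-zXD_j)^{-1}X\|_F^2-\|X\|_F^2,$$
so that $J_{SA}=J+\int\phi_z(T)$ on $\mathcal S$. Expand the inverse in a Neumann series. The terms of degree one in $D_j$ vanish because $\mathbb ED_j=0$. In degree $s\ge2$ there are $s+1$ terms, each a trace containing $s+2$ factors $X$ or $X^*$. Termwise differentiation gives
$$\|\nabla\phi_z(X)\|_F\le\sum_{s\ge2}(s+1)(s+2)(\epsilon\|X\|)^s\|X\|_F\lesssim\epsilon^2\|X\|^2\|X\|_F,$$
$$|\nabla^2\phi_z(X)[Y,Y]|\le\sum_{s\ge2}(s+1)^2(s+2)(\epsilon\|X\|)^s\|Y\|_F^2\lesssim\delta^2\|Y\|_F^2 .$$
Take $Z(z)=\frac12\nabla\phi_z(T(z))$. Taylor's theorem gives (9). The bounds on $Z$ follow from $\|T\|_\infty\le4\gamma$ and $\|T\|_2^2\le2\gamma$. ∎

### C. The Improvement Residual

Hewer's step for the mean system solves $E+\Delta=0$. We measure the departure from it by
$$\Xi=E+\bar R\Delta,\qquad \bar R=\mathbb ER_j .$$
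We also write $\lambda=\|\Delta G\|_2$, $L=z\Delta GB$, and $\mathcal G=\{YG:Y\in\mathbb R^{m\times n}\}$.

**Lemma 3 (Residual Bound).** *Let $K\in\mathcal S$. Then $\|\bar R-I\|\lesssim\delta^2$. There is a function $\tilde Z$ with $\|\tilde Z\|_2\lesssim\delta^2\lambda$ such that $W=N^*Z+\tilde Z$ satisfies*
$$V:=\Xi G+W\perp\mathcal G,\qquad\|W\|_1\lesssim\delta^2\nu,\qquad\|W\|_2\lesssim\xi\nu. \tag{11}$$
*Furthermore, $\lambda\lesssim\nu\sqrt\gamma$, and*
$$\|\Xi\|_F\lesssim\delta^2\nu,\qquad\nu\lesssim\min\{\sqrt\gamma,\,1+\|\Delta\|\},\qquad\|L\|_\infty\lesssim\omega+\delta^2\nu^2. \tag{12}$$
*If $K$ is stationary, then $\nu\lesssim1$ and $\omega\lesssim\delta^2$.*

**Proof.** The Neumann series and $\mathbb ED_j=0$ give, pointwise,
$$\|U_jU_j^*-I\|\lesssim\epsilon\|T(z)\|,\qquad\|\mathbb EU_jU_j^*-I\|\lesssim\epsilon^2\|T(z)\|^2 .$$
The same bounds hold for $S_j^*S_j$. Since $R_j=\int N^*S_j^*S_jN$ and $\int N^*N=I$, it follows that $\|R_j-I\|\lesssim\delta$ and $\|\bar R-I\|\lesssim\delta^2$. In particular, we may assume $\|\bar R-I\|\le\frac14$.

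Define $\tilde Z=\mathbb E[R_j\Delta G(U_jU_j^*-I)]$. Splitting $R_j=I+(R_j-I)$ gives
$$\|\tilde Z(z)\|_F\lesssim\delta\epsilon\|T(z)\|\,\|\Delta G(z)\|_F .$$
Hence $\|\tilde Z\|_2\lesssim\delta^2\lambda$ and $\|\tilde Z\|_1\lesssim\delta^2\lambda/\sqrt\gamma$.

Differentiating (9) at $K'=K$, and using (4) and (10), we have for every real $Y$
$$\langle\mathbb EE_j\Sigma_j,Y\rangle=\langle EG+N^*Z,YG\rangle,\qquad\langle\mathbb ER_j\Delta\Sigma_j,Y\rangle=\langle\bar R\Delta G+\tilde Z,YG\rangle .$$
Thus (3) says exactly that $V\perp\mathcal G$. Pairing $V$ with $\Delta G$ gives
$$\tfrac34\lambda\le\|EG\|_2+\|W\|_2\lesssim\nu\sqrt\gamma+\delta^2\lambda .$$
So $\lambda\lesssim\nu\sqrt\gamma$, and the bounds on $W$ follow.

Now pair $V$ with $\Xi\Sigma^{-1}G$. By (6),
$$\|\Xi\|_F^2=-\langle W,\Xi\Sigma^{-1}G\rangle\le2\|W\|_1\|\Xi\|_F ,$$
which proves the first bound in (12). By (8), $\nu\lesssim\sqrt\gamma$, and also $\nu\le1+2\|\Xi\|+3\|\Delta\|$. The term $2\|\Xi\|\lesssim\delta^2\nu$ can be absorbed on the left. The last bound follows from $\bar RL=z(\Xi-E)GB$. At a stationary point, $\Delta=0$ and $E=\Xi$, so $\nu\lesssim1$ and $\omega\le\|\Xi\|\nu\lesssim\delta^2$. ∎

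The residual is of order $\delta^2\nu$, and $\nu$ can be as large as $\sqrt\gamma$. The requirement $\delta^2\sqrt\gamma\le c$ is the source of the exponent $5/4$.

## IV. Theoretical Analysis

We first show that a small residual preserves stability. We then prove a cost-difference estimate, from which both convergence theorems follow. The subscripts $+$ and $\star$ refer to the gains $K_+=K+\alpha\Delta$ and $K_\star$.

### A. Closed-Loop Stability Preservation

**Lemma 4 (Stability Preservation).** *If $J_{SA}(K)\le\gamma$, $\|\Xi\|\le\frac14$ and $0<\alpha\le1$, then $K_+\in\mathcal S$.*

**Proof.** Substitute $E=\Xi-\bar R\Delta$ into (1). Since $2\bar R-\alpha I\succeq\frac12I$,
$$Q_{K_+}+F_+^\top PF_+-P\preceq\alpha\big(\Delta^\top\Xi+\Xi^\top\Delta-\tfrac12\Delta^\top\Delta\big)\preceq2\Xi^\top\Xi\preceq\tfrac18Q_{K_+}.$$
Thus $F_+$ is stable and $P_+\preceq\frac87P$. By Lemma 2, $J(K_+)\le\frac{12}7\gamma$. ∎

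### B. Descent Property

Equation (3) controls only directions in $\mathcal G$, whereas the change in cost involves $\Gamma G'$. The next lemma bounds the discrepancy uniformly in frequency. Its proof uses the time-reversed model of the closed loop [17].

**Lemma 5 (Projection Error).** *Let $K$ and $K'=K+\Gamma$ be stabilizing, and let $r$ be the component of $\Gamma G'$ orthogonal to $\mathcal G$. Then*
$$\sup_{|z|=1}\|r(z)\|_F\le\|G'B\|_\infty\,\|\Gamma G'\|_2\,\|\Gamma G\|_2 .$$

**Proof.** Put $\tilde F=\Sigma F^\top\Sigma^{-1}$, which is stable, and $\Psi=(zI-\tilde F)G$. By (7),
$$GG^*=\tilde G\Sigma+\Sigma\tilde G^*-\Sigma,\qquad\tilde G=(I-\bar z\tilde F)^{-1}.$$
This has two consequences. First, $\int z^kGG^*=\tilde F^k\Sigma$ for $k\ge0$, so the projection of $z^kYG$ onto $\mathcal G$ is $Y\tilde F^kG$. Second, $\Psi\Psi^*=\Sigma-\tilde F\Sigma\tilde F^\top$ at every point of the circle. Hence
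$$\sum_{i\ge0}\|\Gamma\tilde F^i\Psi(z)\|_F^2=\operatorname{Tr}(\Gamma\Sigma\Gamma^\top)=\|\Gamma G\|_2^2 .$$
By (4), $\Gamma G'=\Gamma G+\sum_{k\ge1}z^k\Gamma F'^{k-1}B\Gamma G$. Using $(z^kI-\tilde F^k)G=\sum_{i<k}z^{k-1-i}\tilde F^i\Psi$, we obtain
$$r=\sum_{k\ge1}\Gamma F'^{k-1}B\,\Gamma(z^kI-\tilde F^k)G=\sum_{i\ge0}(\Gamma F'^i)(G'B)(\Gamma\tilde F^i\Psi).$$
The claim follows from Cauchy–Schwarz, since $\sum_i\|\Gamma F'^i\|_F^2=\|\Gamma G'\|_2^2$. ∎

We can now show that $J_{SA}$ obeys the single-system formula (2) up to a relative error.

**Lemma 6 (Cost Difference).** *Let $K,K'\in\mathcal S$, $\Gamma=K'-K$, $\kappa=\|\Gamma G'\|_2$ and $\ell=\|\Delta G'\|_2$. Then*
$$J_{SA}(K')-J_{SA}(K)=\kappa^2-2\langle\Delta G',\Gamma G'\rangle+O\big(\theta\kappa(\kappa+\ell)\big) \tag{13}$$
*with $\theta=\xi$. If $\omega(K),\omega(K')\le\frac14$, then (13) holds with $\theta=\delta^2$.*

**Proof.** By (2), (4), (9) and $E=\Xi-\bar R\Delta$, the error in (13) is
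$$\mathcal E=2\langle\Xi G'+N^*Z,\Gamma G'\rangle+O(\delta^2\ell\kappa)+O\big(\delta^2\|T'-T\|_2^2\big), \tag{14}$$
where $\|T'-T\|_2\le\nu\kappa$. We have $\Xi G'+N^*Z=V+z\Xi GB\Gamma G'-\tilde Z$, and (4) gives $\lambda\le\ell+\|L\|_\infty\kappa$. Lemma 3 therefore yields
$$|\mathcal E|\lesssim|\langle V,\Gamma G'\rangle|+\delta^2\kappa\big(\ell+(\nu^2+\|L\|_\infty)\kappa\big). \tag{15}$$
The first two cases below prove the claim for $\theta=\xi$, and the third proves it for $\theta=\delta^2$.

*Case 1: $\kappa+\ell\ge1$.* By (12), $\nu\lesssim1+\ell\lesssim\kappa+\ell$. Also $\|\Xi G'\|_2+\|N^*Z\|_2\lesssim\xi\nu$. Since $\|T'-T\|_2\lesssim\sqrt\gamma$, we have $\delta^2\|T'-T\|_2^2\lesssim\xi\nu\kappa$. The claim follows from (14).

*Case 2: $\kappa+\ell\le1$.* Now $\|\Delta\|\le1$, so $\nu$ and $\|L\|_\infty$ are $O(1)$. As $V$ is the component of $W$ orthogonal to $\mathcal G$, we have $\|V\|_2\le\|W\|_2\lesssim\xi$. Therefore
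$$|\langle V,\Gamma G'\rangle|=|\langle V,z\Gamma GB\Gamma G'\rangle|\lesssim\xi\|\Gamma\|\nu\kappa\lesssim\xi\kappa^2 ,$$
and (15) gives the claim.

*Case 3: $\omega(K),\omega(K')\le\frac14$.* Again $\nu$ and $\|L\|_\infty$ are $O(1)$. By (8),
$$\tfrac12I\preceq N^*N\preceq\tfrac32I,\qquad\tfrac12R_{K'}\preceq N'^*N'\preceq\tfrac32R_{K'} .$$
The function $\Phi=I-z\Gamma GB$ is analytic on the disk, with $\Phi(0)=I$ and $N=N'\Phi$. Hence
$$I=\int N^*N\succeq\tfrac12\int\Phi^*R_{K'}\Phi\succeq\tfrac12R_{K'} .$$
By symmetry, $R_{K'}\succeq\frac12I$. Consequently $\|G'B\|_\infty\le\|N'\|_\infty\le\sqrt3$ and $\|\Phi\|_\infty\le\sqrt6$. Since $\Gamma G=\Phi\Gamma G'$, Lemma 5 gives $\sup\|r\|_F\lesssim\kappa^2$. Both $V$ and $r$ are orthogonal to $\mathcal G$, so
$$|\langle V,\Gamma G'\rangle|=|\langle W,r\rangle|\lesssim\delta^2\kappa^2 .$$
Now apply (15). ∎

For $\theta\le c$, estimate (13) has three consequences:

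- **(a)** If $K'=K+\alpha\Delta$ with $0<\alpha\le1$, then $\kappa=\alpha\ell$, so $J_{SA}(K)-J_{SA}(K')\ge(1-C\theta)\alpha\ell^2$.
- **(b)** We have $J_{SA}(K')-J_{SA}(K)\ge(1-C\theta)\kappa^2-(2+C\theta)\kappa\ell$. Hence $J_{SA}(K)-J_{SA}(K')\le(1+C\theta)\ell^2$. If $J_{SA}(K')\le J_{SA}(K)$, then also $\kappa\le3\ell$.
- **(c)** If $K$ is stationary, then $J_{SA}(K')-J_{SA}(K)\ge\frac12\kappa^2$.

### C. Linear Convergence

**Theorem 1 (Convergence from a Sublevel Set).** *There are universal constants $c,C>0$ with the following property. Let Assumption 1 hold, let $J_{SA}(K_0)\le\gamma$, and suppose*
$$\epsilon\le c\,\gamma^{-5/4}.$$
*Then $J_{SA}$ has a unique global minimizer $K_\star$. For every $\alpha\in(0,1]$, the iterates (3) are jointly stabilizing, converge to $K_\star$, and satisfy*
$$e_{i+1}\le\Big(1-\frac{\alpha}{2\|\Sigma_\star\|}\Big)e_i, \tag{16}$$
*where $\Sigma_\star$ is the covariance of the mean system under $K_\star$, and $\|\Sigma_\star\|\le\frac32J_\star$. For $\alpha=1$, they also satisfy*
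$$e_{i+1}\le C\big(e_i+\epsilon^2\gamma^{5/2}\big)e_i. \tag{17}$$

**Proof.** The hypothesis makes both $\delta$ and $\xi$ small. A minimizer $K_\star$ exists by compactness. By Lemma 2, every minimizer lies in $\mathcal S$, and $\|\Sigma_\star\|\le J(K_\star)\le\frac32J_\star$. Applying (c) at $K_\star$ gives
$$J_{SA}(K')-J_\star\ge\tfrac12\big\|R_{K_\star}^{1/2}(K'-K_\star)G'\big\|_2^2\qquad(K'\in\mathcal S). \tag{18}$$
Thus $K_\star$ is unique, and convergence of the costs implies convergence of the gains.

Let $J_{SA}(K)\le\gamma$. By (12), $\|\Xi\|\lesssim\xi$, so Lemma 4 gives $K_+\in\mathcal S$. Let $e,e_+$ be the optimality gaps at $K,K_+$, and put $\ell_+=\|\Delta G_+\|_2$ and $\ell_\star=\|\Delta G_\star\|_2$. By (a) and (b), with $\theta=\xi$,
$$e-e_+\ge(1-C\theta)\alpha\ell_+^2,\qquad e\le(1+C\theta)\ell_\star^2. \tag{19}$$
The cost does not increase, so the argument applies at every iteration. Since $\ell_\star^2\le\|\Sigma_\star\|\|\Delta\|_F^2\le\|\Sigma_\star\|\ell_+^2$, (16) follows.

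Now let $\alpha=1$ and $e>0$. By (4), $\Delta(G_+-G_\star)=z\Delta G_\star B(K_+-K_\star)G_+$. We have $\|\Delta\|\le\ell_+$ and $\|G_\star BR_{K_\star}^{-1/2}\|_\infty\le\nu(K_\star)\lesssim1$. Together with (18), this gives $\ell_\star\le(1+C\sqrt{e_+})\ell_+$. Then (19) implies
$$\frac{e_+}{e}\le1-\frac1{(1+C\xi)(1+C\sqrt{e_+})^2}\lesssim\xi+\sqrt{e_+}.$$
The inequality $Ce\sqrt{e_+}\le\frac12e_++\frac12C^2e^2$ yields (17). ∎

Up to a factor of two in the decrement, (16) is the single-system rate of [4]. Bound (17) shows that Hewer's quadratic convergence persists until the gap reaches $\epsilon^2\gamma^{5/2}$, after which that number bounds the linear rate up to a constant.

### D. Convergence from a Warm Start

The loss of $\sqrt\gamma$ in Theorem 1 comes from gains with large $\nu$. At the LQR gain of the mean system, $\omega=0$ and $\nu=1$. We show that full steps keep $\omega$ small. The recursion for $N$ used below is a perturbed form of Newton's method for spectral factorization [18].

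**Theorem 2 (Convergence from the Mean System).** *There are universal constants $c,C>0$ with the following property. Let Assumption 1 hold, and let the mean system be stabilizable, with optimal gain $\bar K$ and optimal cost $\bar J$. Suppose*
$$\epsilon\bar J\sqrt{\log(2\bar J)}\le c .$$
*Then the iterates (3) with $K_0=\bar K$ and $\alpha=1$ are jointly stabilizing, converge to the unique global minimizer of $J_{SA}$, and satisfy*
$$e_{i+1}\le C\epsilon^2\bar J^2\,e_i\qquad(i\ge0).$$

**Proof.** Take $\gamma=2\bar J\ge2$, so that $\delta^2\log\gamma$ is small. We prove by induction that
$$J_{SA}(K_i)\le\gamma,\qquad\omega(K_i)\le C_1\delta^2, \tag{20}$$
for a universal $C_1$ chosen below. At $\bar K$ we have $E=0$, and (6) and (10) give $J_{SA}(\bar K)\le\bar J/(1-\delta)^2\le\gamma$.

Suppose $K$ satisfies (20), and put $\eta=(C_1+1)\delta^2$. We choose $c$ after $C_1$, so $\eta$ is as small as needed. Until $C_1$ is fixed, no implied constant depends on it. By (8) and (12), $\nu\le2$, $\|\Xi\|\lesssim\delta^2$ and $\|L\|_\infty\lesssim\eta$. Lemma 4 gives $K_+\in\mathcal S$.

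The function
$$\Lambda:=L+zEGB=z\Xi GB+(I-\bar R)L$$
satisfies $\|\Lambda\|_\infty\lesssim\delta^2$. By (4) and (5),
$$N^*N=(I-L)^*(I-L)-L^*L+\Lambda+\Lambda^*,\qquad N_+=N(I-L)^{-1}.$$
Therefore
$$N_+^*N_+=I+\Lambda+\Lambda^*+\Theta,\qquad\|\Theta\|_\infty\lesssim\eta^2 .$$
Let $\Theta_k$ be the Fourier coefficients of $\Theta$. Comparison with (5) at $K_+$ gives $R_{K_+}=I+O(\eta^2)$ and
$$zE_+G_+B=\Lambda+\sum_{k\ge1}\Theta_kz^k,\qquad\Theta_k=E_+F_+^{k-1}B-(E+\Delta)F^{k-1}B\quad(k\ge1).$$

We bound this series by truncation. Since $I\preceq P\preceq2\gamma I$ and $F^\top PF\preceq P-I$, we have $\|F^k\|^2\le2\gamma(1-\frac1{2\gamma})^k$, and likewise for $F_+$. Also $\|B\|\le1$, because $R_K=I$. By (8) and Lemma 3, the norms of $E$, $E_+$ and $\Delta$ are $O(\sqrt\gamma)$. Hence $\sum_{k\ge1}k\|\Theta_k\|\lesssim\gamma^3$.

With $k_0=\lceil\gamma^3/\delta^2\rceil$, the terms with $k>k_0$ contribute $O(\delta^2)$. The other terms form the convolution of $\Theta$ with $\sum_{k=1}^{k_0}z^k$, a shifted Dirichlet kernel of $L^1$ norm $O(\log k_0)$. Thus, for a universal $C_2$,
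$$\omega(K_+)\le C_2\delta^2+C_2\eta^2\log(\gamma^3/\delta^2).$$
Fix $C_1=2C_2$, and then take $c$ so small that $(C_1+1)^2\delta^2\log(\gamma^3/\delta^2)\le1$. This gives $\omega(K_+)\le C_1\delta^2\le\frac14$. Lemma 6 now applies to $(K,K_+)$ with $\theta=\delta^2$, and (a) gives $J_{SA}(K_+)\le J_{SA}(K)$. This proves (20).

Let $K_\star$ be a global minimizer. It lies in $\mathcal S$, and $\omega(K_\star)\lesssim\delta^2$ by Lemma 3. Hence (19) holds with $\theta=\delta^2$. By (4) and (b),
$$|\ell_+-\lambda|\le\|L\|_\infty\ell_+,\qquad|\ell_\star-\lambda|\le\|L\|_\infty\|(K_\star-K)G_\star\|_2\le3\|L\|_\infty\ell_\star .$$
So $\ell_\star\le(1+C\delta^2)\ell_+$, and (19) gives $e_+\le C\delta^2e$. Finally, (18) holds whenever $\omega(K')\le\frac14$. This covers all iterates and all minimizers, proving uniqueness and $K_i\to K_\star$. ∎

The hypothesis of Theorem 2 involves only $\epsilon$ and the solution of one Riccati equation. No jointly stabilizing gain has to be supplied.

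The hypothesis cannot be weakened to $\epsilon\bar J\le2$. Take $Q=R=1$, $0<\epsilon<1$, and the scalar systems $A_\pm=1-\frac\epsilon2\pm\epsilon$, $B_\pm=b>0$. They are jointly stabilized by $K=-A/b$, and $\bar J\le J(0)\le2/\epsilon$. As $b\to0$ we have $b\bar K\to0$, so $\bar K$ fails to stabilize the system with $A_+=1+\frac\epsilon2$.

## V. Failure of the Full Step

In this section, we show that the hypothesis of Theorem 1 has the correct form. Both examples use two systems, indexed by $\pm$, with $Q=I_2$, $R=1$, and
$$K=[k\ \ 0],\qquad F_\pm=\begin{bmatrix}a_\pm&0\\d_\pm&0\end{bmatrix},\qquad B_\pm=\begin{bmatrix}b_\pm\\1\end{bmatrix},\qquad|a_\pm|<1 .$$
We return to the original input coordinates. Put $\sigma_j=(1-a_j^2)^{-1}$ and $p_j=(1+k^2+d_j^2)\sigma_j$. Then
$$P_j=\begin{bmatrix}p_j&0\\0&1\end{bmatrix},\quad\Sigma_j=\begin{bmatrix}\sigma_j&a_jd_j\sigma_j\\a_jd_j\sigma_j&1+d_j^2\sigma_j\end{bmatrix},\quad R_j=2+b_j^2p_j,\quad E_j=[R_jt_j\ \ 0],$$
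where $t_j=(k+b_jp_ja_j+d_j)/R_j$. Equation (3) says that $\Delta=[k_1\ \ k_2]$ minimizes
$$\sum_{j=\pm}R_j\big[\sigma_j(k_1+a_jd_jk_2+t_j)^2+(1+d_j^2)k_2^2\big].$$
Set $s=a_+d_+-a_-d_-$, $t=t_+-t_-$ and $w^{-1}=\sum_j(R_j\sigma_j)^{-1}$. Eliminating $k_1$ gives the first formula below, and the second is a direct calculation:
$$k_2=-\frac{wst}{ws^2+\sum_jR_j(1+d_j^2)},\qquad\det(F_j+\alpha B_j\Delta)=\alpha k_2(a_j-b_jd_j). \tag{21}$$
A determinant of modulus greater than one implies instability.

**Theorem 3 (Sharpness of the Exponent).** *Let $\epsilon=\epsilon(\gamma)>0$ satisfy $\epsilon\gamma\to0$ as $\gamma\to\infty$. For all large $\gamma$, there are two systems with $n=2$ and $m=1$ that satisfy Assumption 1 and $J_{SA}(0)\le\gamma$, such that the step (3) from $K_0=0$ destabilizes both whenever*
$$\alpha\,\epsilon^2\gamma^{5/2}\ge9 .$$
*In particular, the full step fails for $\epsilon=3\gamma^{-5/4}$.*

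**Proof.** Let $\tau=0.9\gamma$, $a=\sqrt{1-1/\tau}$, $b=\tau^{-1/2}$ and $h=\epsilon/\sqrt2$. Take
$$A_\pm=\begin{bmatrix}a\pm h&0\\\pm h&0\end{bmatrix},\qquad B_\pm=\begin{bmatrix}b\\1\end{bmatrix}.$$
Then $\|D_\pm\|=\epsilon$. Since $h\tau\to0$, both systems are stable for large $\gamma$, and $\sigma_j\sim p_j\sim\tau$. Hence $J_{SA}(0)\sim0.9\gamma$, $R_j\to3$, $w\sim\frac32\tau$, $s\sim2h$ and $ws^2\to0$.

To evaluate $t$, define
$$p(x)=\frac{1+h^2}{1-x^2},\qquad f(x)=\frac{b\,x\,p(x)}{2+b^2p(x)} .$$
Then $t=f(a+h)-f(a-h)+O(h)$. Uniformly on $[a-h,a+h]$, we have $p\sim\tau$ and $p'\sim2\tau^2$, so
$$f'(x)=\frac{bp}{2+b^2p}+\frac{2bxp'}{(2+b^2p)^2}\sim\tfrac49\tau^{3/2}.$$
Thus $t\sim\frac89h\tau^{3/2}$, and (21) gives
$$k_2\sim-\tfrac49h^2\tau^{5/2}=-\tfrac29(0.9)^{5/2}\epsilon^2\gamma^{5/2}.$$
Since $a_j-bd_j\to1$ and $2(0.9)^{5/2}>1.5$, both determinants exceed one in modulus for large $\gamma$. ∎

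In this example, each system's own Hewer update is $[-t_j\ \ 0]$, with $bt_j\to\frac13$. Every convex combination of these two gains stabilizes both systems, with closed-loop eigenvalues $0$ and $\frac23+o(1)$. The failure comes from the covariance weights in (3). The fast state $x_2$ is weakly correlated with the slow state $x_1$, with a sign that identifies the system. The step exploits this correlation by feeding back $x_2$, which destabilizes the fast loop.

Hewer's theorem places no restriction on the initial cost. The last result shows that this feature is lost under arbitrarily small heterogeneity.

**Theorem 4 (Necessity of the Initial Cost).** *For every $\epsilon>0$ and $\alpha\in(0,1]$, there are two systems with $n=2$ and $m=1$ that satisfy Assumption 1 and $J_\star\le4$, and a gain $K_0\in\mathcal K_{js}$ for which $K_1$ destabilizes both.*

**Proof.** Let $h=\min\{\epsilon/2,1/20\}$ and
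$$A_\pm=\begin{bmatrix}\mp h&0\\-1\pm\alpha h/2&0\end{bmatrix},\qquad B_\pm=\begin{bmatrix}1\pm h\\1\end{bmatrix}.$$
Then $\|D_\pm\|\le\frac32h\le\epsilon$ and $J_\star\le J_{SA}(0)\le4$. For $K_0=[k\ \ 0]$ with $0<k<1$,
$$a_\pm=1-(1\pm h)(1-k),\qquad d_\pm=k-1\pm\alpha h/2,$$
so $K_0\in\mathcal K_{js}$. As $k\uparrow1$, the quantities $\sigma_j$ and $R_j$ grow like $(1-k)^{-1}$, while $w$ grows like $(1-k)^{-2}$. Also $s\to\alpha h$ and $t_\pm\to1/(1\pm h)$. By (21), $\alpha k_2\to2/(1-h^2)$. Since $a_j-b_jd_j$ tends to a limit greater than $0.9$, both determinants eventually exceed one. ∎

## VI. Conclusion

For unit noise covariance and $Q\succeq I$, we determined when policy iteration for domain-randomized LQR can be run without damping. Uniformly over initial gains of cost at most $\gamma$, the heterogeneity threshold is of order $\gamma^{-5/4}$. Starting from the LQR gain of the mean system raises it to order $1/\bar J$, up to a factor $\sqrt{\log(2\bar J)}$, and gives a contraction factor quadratic in the heterogeneity.

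Whether that logarithmic factor is necessary remains open. We have also not computed the universal constants, which would be needed to use the two conditions as numerical certificates.
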